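# Learning Optimal Finite Support Auctions Without Ironing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Elkind [5] concerns $n$ bidders whose values are drawn independently from known sets of size $K$ with unknown probabilities. It states that a revenue-maximizing truthful single-item auction can be found with $O(n^2K^2)$ calls to an oracle that exactly compares the expected revenues of two order-based auctions. We give a short, self-contained proof of this theorem, with no regularity assumption. The algorithm is a repeated knockout tournament that makes at most $nK(nK+1)/2$ calls. Its rounds partition the bid vectors into boxes, and optimality is checked on each box separately, so neither ironing nor Myerson's characterization of the optimal auction is needed. If the comparisons have additive error $\epsilon$, the same argument bounds the loss of revenue by $nK\epsilon/\gamma^2$, where $\gamma$ is the smallest probability of a value.

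## 1 Introduction

A seller who knows the distributions of the bidders' independent values can maximize his expected revenue by running Myerson's auction [10]. This auction converts bids into *virtual utilities* and awards the object to the bidder whose virtual utility is highest, provided that it is nonnegative. If virtual utilities are not monotone in the bids, i.e., the distributions are not *regular*, they must first be made monotone by a convex hull construction called *ironing*.

Elkind [5] showed that for finite supports the seller can do with much less information. It is enough to know the supports and to be able to ask which of two auctions earns more. All the auctions involved can be taken to be *order-based*, i.e., described by a priority list of the possible bids. Her main result is that an optimal auction can be learned in polynomial time from at most $2(nK)^2$ exact comparisons, whether or not the distributions are regular [5, Theorem 2 and Corollary 1].

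The difficulty is that ironing depends on comparisons between values of the same bidder, and two such values cannot be exchanged in a truthful priority list. The proof in [5] therefore has several stages. It establishes the optimality of the ironed auction and relates ironed utilities to averages over intervals. It then recovers their relative order for each pair of bidders by two nested merging procedures, each with its own convex hull argument. Finally, it sorts.

In this paper we prove the theorem without ironing. We build the priority list from the top, in rounds. In each round, every bidder holds an interval of his highest unlisted values. Intervals of different bidders are compared by average virtual utility, and the loser must lengthen his interval or, if he cannot, leave the round. The last remaining interval is appended to the list. The analysis rests on one invariant: the best average currently held never decreases. This invariant shows that no truthful auction has a higher expected virtual surplus on the bid vectors decided in that round. A single argument thus proves both that an optimal order-based auction exists and that the algorithm finds one.

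The argument also applies to approximate comparisons, where it gives a bound that depends on the smallest probability of a value. For regular distributions, Theorem 3 of [5] states a bound without this dependence for a local search procedure. We do not recover that bound. Appendix A shows that it fails for the procedure in question.

**Related work** The proof in [5] is the only earlier proof of the learning theorem known to us. We keep two of its ingredients and prove both below. Lemma 1 is the discrete form of Myerson's revenue formula [10, 1, 5], and Lemma 3 is a special case of the interchange calculation in [5, Lemma 6]. Order-based auctions and the treatment of the seller as bidder 0 are also taken from [5].

For known finite support distributions, Cai, Devanur and Weinberg [3] and Giannakopoulos and Hahn [6] derive the optimal auction by duality. Both derivations use ironing. Learning approximately optimal auctions from sampled values, as in Cole and Roughgarden [4], is a different problem.

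Choosing an initial segment with the best average is an old idea. It underlies Sidney's decomposition in scheduling [11] and the Gittins index [7], and Monma and Sidney [9] develop sequencing algorithms from interchanges of adjacent blocks. In auction theory, these averages are slopes of chords of the revenue curve of Bulow and Roberts [2], and they are maximized greedily to define ironed utilities in [3] and by Ma [8]. Writing a monotone allocation rule as a mixture of threshold rules is also standard. Our contribution is the knockout rule, which finds a suitable segment without comparing a bidder with himself, together with the box-by-box proof of optimality.

## 2 Preliminaries and notation

One object is offered to bidders $1,\dots,n$. Their values $v_1,\dots,v_n$ are independent, and $v_i$ has support $W_i=\{w_i^1,\dots,w_i^K\}$, where $0\le w_i^1<\dots<w_i^K$ and $g_i^k=\mathbf{Pr}[v_i=w_i^k]>0$. The seller is bidder 0, with $W_0=\{\perp\}$ and $v_0=\perp$. We call the elements of these sets *points*. Points of different bidders are regarded as distinct, so there are $nK+1$ points. Let $W=W_0\times\dots\times W_n$. For $\mathbf w\in W$, we write $(\mathbf w_{-i},x)$ for $\mathbf w$ with its $i$th coordinate replaced by $x$.

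An *auction* $A=(Q,M)$ assigns to each bid vector $\mathbf w\in W$ winning probabilities $Q_0(\mathbf w),\dots,Q_n(\mathbf w)\ge0$ that sum to 1, and expected payments $M_1(\mathbf w),\dots,M_n(\mathbf w)$. We call it *truthful* if it is dominant-strategy incentive compatible and individually rational, i.e.,

$$w_iQ_i(\mathbf w)-M_i(\mathbf w)\ \ge\ \max\{0,\ w_iQ_i(\mathbf w_{-i},x)-M_i(\mathbf w_{-i},x)\}\tag{1}$$

for all $i\ge1$, $\mathbf w\in W$ and $x\in W_i$. Its revenue is $R(A)=\mathbf E\left[\sum_{i=1}^nM_i(\mathbf v)\right]$. As in [5], a truthful auction is *optimal* if no truthful auction, deterministic or randomized, has a higher revenue.

A *segment* of bidder $i$ is a nonempty set $S$ of consecutive points of $W_i$, and we set $g(S)=\mathbf{Pr}[v_i\in S]$. The *top parts* of $S$ are the segments $\{w\in S\mid w\ge x\}$, $x\in S$. A *box* is a product $B=B_0\times\dots\times B_n$ of segments, which we call its *sides*. We write $\mathbf{Pr}[B]$ for $\mathbf{Pr}[\mathbf v\in B]$ and $\mathbf E[f;B]$ for $\mathbf E[f(\mathbf v)\mathbf 1_B(\mathbf v)]$.

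## 3 Revenue bounds for truthful auctions

In this section, we bound the revenue of an auction by its virtual surplus, and then bound the virtual surplus on a box.

For $i\ge1$, let $r_i^k=w_i^k\,\mathbf{Pr}[v_i\ge w_i^k]$ and $r_i^{K+1}=0$. Define the *virtual utilities* by

$$c_i(w_i^k)=\frac{r_i^k-r_i^{k+1}}{g_i^k},\qquad c_0(\perp)=0.$$

The *average* of a segment $S$ of bidder $i$ is $\mu(S)=\mathbf E[c_i(v_i)\mid v_i\in S]$. The *virtual surplus* of $A=(Q,M)$ is $C_A(\mathbf w)=\sum_{i=0}^nc_i(w_i)Q_i(\mathbf w)$.

We say that $A$ is a *threshold auction* if for every $i\ge1$ and $\mathbf w_{-i}$ there is a price $p\in W_i\cup\{\infty\}$ such that bidder $i$ wins and pays $p$ when $w_i\ge p$, and otherwise loses and pays nothing. Any such auction satisfies (1).

**Lemma 1.** *If $A=(Q,M)$ is truthful, then each $Q_i$ is nondecreasing in $w_i$, and $R(A)\le\mathbf E[C_A]$. For threshold auctions, $R(A)=\mathbf E[C_A]$.*

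*Proof.* Fix $i\ge1$ and $\mathbf w_{-i}$, and drop the index $i$. Let $q^k$ and $m^k$ be the bidder's winning probability and payment when he bids $w^k$, and set $q^0=m^0=0$. For $k\ge2$, condition (1) gives

$$w^{k-1}(q^k-q^{k-1})\ \le\ m^k-m^{k-1}\ \le\ w^k(q^k-q^{k-1}),$$

so $q^k\ge q^{k-1}$. By individual rationality, the right-hand inequality also holds for $k=1$. Multiplying it by $\mathbf{Pr}[v\ge w^k]$ and summing over $k$, we obtain

$$\sum_{k=1}^Kg^km^k\ \le\ \sum_{k=1}^Kr^k(q^k-q^{k-1})\ =\ \sum_{k=1}^Kg^kc(w^k)q^k .$$

In a threshold auction, $q^k$ and $m^k$ change only where $w^k=p$, by $1$ and $p$ respectively, so equality holds. It remains to average over $\mathbf w_{-i}$, using independence, and to sum over $i$. $\square$

**Lemma 2.** *Suppose that every top part of every side of a box $B$ has average at most $\lambda$. Then $\mathbf E[C_A;B]\le\lambda\,\mathbf{Pr}[B]$ for every truthful auction $A=(Q,M)$.*

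*Proof.* Fix $j\in\{0,\dots,n\}$ and $\mathbf w_{-j}$. On $B_j$, the function $x\mapsto Q_j(\mathbf w_{-j},x)$ is nonnegative and nondecreasing (trivially so for $j=0$). Hence it equals $\sum_Ta_T\mathbf 1_T$, where $T$ ranges over the top parts of $B_j$ and all $a_T\ge0$. Therefore

$$\sum_{x\in B_j}\mathbf{Pr}[v_j=x]\,(c_j(x)-\lambda)\,Q_j(\mathbf w_{-j},x)=\sum_Ta_T\,g(T)\,(\mu(T)-\lambda)\le0 .$$

Multiply by $\mathbf{Pr}[\mathbf v_{-j}=\mathbf w_{-j}]$, and sum over $\mathbf w_{-j}\in\prod_{l\ne j}B_l$ and over $j$. Since $\sum_{j=0}^nQ_j=1$, the result is $\mathbf E[C_A-\lambda;B]\le0$. $\square$

## 4 Order-based auctions

We now describe the auctions that are submitted to the oracle. Our lists begin with the point of highest priority, whereas those of [5] end with it.

**Definition 1.** *A* valid ordering *is a list $\pi$ of all $nK+1$ points in which each bidder's points appear in decreasing order. The* order-based auction *$A_\pi$ awards the object to the bidder $i\in\{0,\dots,n\}$ whose bid comes first in $\pi$. If $i\ge1$, he pays the smallest value in $W_i$ with which he would still have won. No one else pays.*

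Raising a bid moves it forward in $\pi$, so $A_\pi$ is a threshold auction. Thus it is truthful, and by Lemma 1 its revenue is the expected virtual utility of the winner.

**Lemma 3.** *Let $S$ and $T$ be segments of distinct bidders $i,j\in\{0,\dots,n\}$. Without knowing the probabilities, one can construct valid orderings $\pi_{ST}$ and $\pi_{TS}$ such that*

$$R(A_{\pi_{ST}})-R(A_{\pi_{TS}})=g(S)\,g(T)\,\bigl(\mu(S)-\mu(T)\bigr).\tag{2}$$

*Proof.* Let $\pi_{ST}$ list the points of $W_i$ above $S$, then the points of $W_j$ above $T$, then $S$, then $T$, and then all remaining points, keeping each bidder's points in decreasing order. Obtain $\pi_{TS}$ by exchanging the blocks $S$ and $T$.

Unless $v_i\in S$ and $v_j\in T$, the two lists order the bids in the same way. If $v_i\in S$ and $v_j\in T$, then $i$ wins under $\pi_{ST}$ and $j$ wins under $\pi_{TS}$. This event has probability $g(S)g(T)$, and the conditional expectation of $c_i(v_i)-c_j(v_j)$ on it is $\mu(S)-\mu(T)$. $\square$

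## 5 Learning the optimal auction

From now on, the algorithm knows only the supports. It has access to an oracle `Compare` that takes two valid orderings and selects one of them.

To play a *match* between segments $S$ and $T$ of distinct bidders, we call `Compare`$(\pi_{ST},\pi_{TS})$. The segment $S$ wins if $\pi_{ST}$ is selected, and $T$ wins otherwise. The algorithm is given in Figure 1. The set $U_j$ consists of the points of bidder $j$ that have not been listed yet, and one execution of lines 3–7 is called a *round*.

```
Knockout(W):

1. Let π be the empty list, and set U_j = W_j for j = 0, ..., n.
2. While some U_j is nonempty:
3.    Each bidder j with U_j nonempty enters, holding S_j = {max U_j}.
4.    While at least two bidders remain:
5.       Play a match between the segments of any two of them.
6.       The loser j leaves if S_j = U_j;
         otherwise he adds max(U_j \ S_j) to S_j.
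7.    For the remaining bidder i, append S_i to π in decreasing
      order, and delete S_i from U_i.
8. Output π.
```

**Fig. 1.** The procedure `Knockout`$(W)$

### 5.1 Exact comparisons

The oracle is *exact* if it always selects an ordering whose revenue is at least that of the other, breaking ties arbitrarily. By (2), the average of the winner of each match is then at least that of the loser.

**Theorem 1.** *For any $n$ independent value distributions with known supports of size $K$, regular or not, and any exact oracle,* `Knockout`$(W)$ *outputs a valid ordering $\pi$ such that $A_\pi$ is optimal among all truthful auctions. It runs in polynomial time and makes at most $nK(nK+1)/2$ oracle calls.*

*Proof.* Consider a round that begins with $m$ unlisted points and $b$ bidders. At most $m-b$ matches lengthen a segment and $b-1$ matches remove a bidder, so there are at most $m-1$ matches. Initially $m=nK+1$, and every round decreases $m$. Hence there are at most $nK+\dots+1=nK(nK+1)/2$ matches in total, each of which requires writing down two lists of $nK+1$ points. The output is valid because line 7 always lists a top part of $U_i$.

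The product $U_0\times\dots\times U_n$ starts as $W$ and ends empty. Consider a round at whose start it is nonempty, and let $i$ be the remaining bidder and $S$ his final segment. This round removes from the product the box

$$B=U_0\times\dots\times U_{i-1}\times S\times U_{i+1}\times\dots\times U_n ,$$

so the boxes obtained in this way partition $W$. If $\mathbf w\in B$, then $w_i$ is listed in this round and all other bids are listed later. Thus $A_\pi$ awards the object to $i$ throughout $B$, and

$$\mathbf E[C_{A_\pi};B]=\mu(S)\,\mathbf{Pr}[B].\tag{3}$$

During the round, *the largest average among the segments currently held never decreases*, because the winner of a match keeps his segment. At the end of the round this quantity is $\mu(S)$. Hence every segment held during the round has average at most $\mu(S)$.

Now, each bidder $j\ne i$ held every top part of $U_j$ before leaving, and bidder $i$ held every top part of $S$. So Lemma 2 applies to $B$ with $\lambda=\mu(S)$. Together with (3), it gives $\mathbf E[C_A;B]\le\mathbf E[C_{A_\pi};B]$ for every truthful auction $A$. Summing over the boxes and using Lemma 1, we conclude that

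$$R(A)\le\mathbf E[C_A]\le\mathbf E[C_{A_\pi}]=R(A_\pi).\qquad\square$$

This completes the proof of the learning theorem.

*Remark 1.* If the values and probabilities are given as rational numbers, matches can be decided by computing the averages. Theorem 1 therefore also gives a polynomial-time construction of an optimal auction for known distributions.

*Remark 2.* If every $c_i$ is known to be nondecreasing, we can instead merge the $n+1$ supports in order of decreasing virtual utility, as in [5]. This takes $O(nK\log(n+1))$ matches between single points. To see that the result is optimal, regard the listing of each point as a round. The listed point has the largest virtual utility among the unlisted points, so Lemma 2 and (3) apply as before.

*Remark 3.* Like [5], we use dominant-strategy truthfulness. For independent finite support values, an auction that is optimal in this sense is also optimal among Bayesian incentive compatible, interim individually rational auctions [6, Theorem 3.1(2)]. Hence $A_\pi$ is optimal in that larger class as well.

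### 5.2 Approximate comparisons

An *$(\epsilon,\delta)$-oracle* is one that on each call, with probability at least $1-\delta$ whatever the earlier answers were, selects an ordering whose revenue is at least that of the other minus $\epsilon$. Let $\gamma=\min_{i,k}g_i^k$, and let $A_{opt}$ be an optimal auction.

**Theorem 2.** *Let $\pi$ be the output of* `Knockout`$(W)$ *for any $n$ independent value distributions with supports of size $K$, and let $\eta\ge0$. If in every match the winner's average is at least the loser's average minus $\eta$, then*

$$R(A_\pi)\ge R(A_{opt})-nK\eta .$$

*In particular, with an $(\epsilon,\delta)$-oracle we have $R(A_\pi)\ge R(A_{opt})-nK\epsilon/\gamma^2$ with probability at least $1-\delta\,nK(nK+1)/2$.*

*Proof.* In the proof of Theorem 1, the count of matches, the partition into boxes and equation (3) hold for arbitrary oracle answers. The largest average currently held now decreases by at most $\eta$ per match, and a round has at most $nK$ matches. So Lemma 2 applies with $\lambda=\mu(S)+nK\eta$. Summing over the boxes, whose probabilities add up to 1, proves the first claim.

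By the union bound, with the stated probability no answer of an $(\epsilon,\delta)$-oracle errs by more than $\epsilon$. In that event, (2) shows that we can take $\eta=\epsilon/\gamma^2$. $\square$

## 6 Conclusions

We have shown that, for independent values with known finite supports, a repeated knockout tournament learns an optimal auction from exact revenue comparisons. Beyond the revenue formula and one interchange identity, the proof needs only Lemma 2 and the observation that the best average held in a round never decreases. Regular and nonregular distributions are treated alike.

Two questions are not settled here. One is whether a subquadratic number of comparisons suffices without regularity. The other is whether some algorithm that makes polynomially many comparisons with additive error $\epsilon$ can guarantee a loss of $O(nK\epsilon)$, with no dependence on $\gamma$.

## A Local search with approximate comparisons

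The procedure `LocalOpt` of [5] starts from an arbitrary valid ordering in which $\perp$ is followed by exactly the bidders' lowest values. It tests exchanges of adjacent points of different bidders, and changes the ordering only when the oracle prefers an exchange. Theorem 3 of [5] states that, for regular distributions and an $(\epsilon,\delta)$-oracle, it loses at most $2(nK+1)\epsilon$ with probability at least $1-((nK)^2+n)\delta$. The following example contradicts this statement.

*Example 1.* Let $n=2$ and $K=100$, and let both values be uniform on $\{1,\dots,100\}$. Then $c_i(k)=2k-100$, so the distributions are regular. Start from the ordering

$$w_1^{100},\dots,w_1^{2},\ \ w_2^{100},\dots,w_2^{2},\ \ \perp,\ \ w_2^1,\ \ w_1^1 .$$

There are four adjacent pairs of points that belong to different bidders. Exchanging any one of these pairs changes the winner on at most one bid vector. Each bid vector has probability $10^{-4}$ and all virtual utilities lie in $[-100,100]$, so by Lemma 1 the revenue changes by at most $0.02$.

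An oracle with $\epsilon=0.02$ and $\delta=0$ may therefore reject every exchange, in which case the procedure outputs the initial ordering. Every sale under this ordering is at price 2, so its revenue is at most 2. Offering the object to bidder 1 at price 50 earns $25.5$. The loss is thus at least $23.5$, whereas $2(nK+1)\epsilon=8.04$.

The proof in [5] applies the tolerance $\epsilon$ to virtual utilities, while the oracle guarantees it for revenues. As (2) shows, the two scales differ by a product of probabilities. Theorem 2 keeps them apart, using $\eta$ for the first and $\epsilon$ for the second.
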